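\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\pb}{\mathscr P}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ns}{\nabla_{\!\sigma}}

\begin{document}

\title{The existence of strong optimal feedback controls for
regime-switching diffusions: Lie bracket conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
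\maketitle

\begin{abstract}
We consider finite-horizon control of regime-switching diffusions with compact
action space, Lipschitz coefficients and bounded controlled transition rates. We
ask for which systems every lower semicontinuous cost bounded from below has an
optimal feedback control with a strong solution. Contrary to a theorem of Shao,
these assumptions do not suffice. We prove existence, without convexity and for
costs and rates only measurable in the state, when the diffusion coefficient is
uncontrolled and either it is invertible, or the system is smooth and the control
acts through a locally finitely generated, bracket-invariant family of noise
directions. Conversely, existence fails for some bounded Lipschitz cost whenever
the diffusion coefficient depends on the control. For smooth systems whose noise
has constant rank and is involutive or contains the control directions, it also
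fails whenever the Lie ideal generated by the control leaves the range of the
noise. This gives necessary and sufficient conditions for nondegenerate systems,
for linear systems, and for the smooth systems just described if the ideal has
constant rank or the system is analytic with finitely many control fields.
\end{abstract}

\section{Introduction}

This paper concerns the existence of optimal feedback controls for a diffusion
$(X_t)$ whose coefficients are switched by a jump process $(\La_t)$ on a finite
set. One control acts on the coefficients and another on the jump rates. The
controls may use only the observed path of $(X_t,\La_t)$. The controlled system
must have a strong solution, that is, a solution determined by the given noise.

The compactness method of Kushner \cite{Kus}, El Karoui, Nguyen and
Jeanblanc-Picqu\'e \cite{ENJ}, Haussmann and Lepeltier \cite{HL}, and Kurtz and
Stockbridge \cite{KS} allows degenerate and controlled noise. It yields weak
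solutions, and it uses convexity to pass from relaxed to ordinary controls. When
the control acts by a change of measure, convexity can be dropped; see Davis
\cite{Dav} and Bismut \cite{Bis}. For uniformly elliptic problems with measurable
data, de Feo \cite{dF} recently constructed optimal feedbacks from the Bellman
equation. In these works the closed-loop solution is again weak.

Strong solutions are available for uncontrolled nondegenerate noise, by the
theorem of Zvonkin \cite{Zv} and Veretennikov \cite{V81} on equations with
measurable drift. Ghosh, Arapostathis and Marcus \cite{GAM} developed the control
theory of switching diffusions in that setting. Extensions of the
Zvonkin--Veretennikov theorem to degenerate noise, such as \cite{V84,CHM,Nam},
require some regularity of the drift, which an optimal feedback need not have.
There are also particular problems with controlled noise whose optimal
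closed-loop equation has no strong solution. See Wang and Zhang \cite{WZ}, who use
Barlow's equation \cite{Bar}, and Cox and Robinson \cite{CR}.

Shao \cite[Theorem 2.3]{Shao} states that Lipschitz coefficients, bounded
Lipschitz rates and a compact action set guarantee a strong optimal feedback for
all lower semicontinuous costs bounded from below. In this generality the
statement is false, as the classical chattering example shows. Take
\[
d=1,\quad U=[-1,1],\quad \sigma=0,\quad b(\mu)=\int u\,\mu(\dd u),\quad
f=x^2+1-b(\mu)^2,\quad g=0.
\]
From $x=0$, fast switching between $\delta_1$ and $\delta_{-1}$ gives the value
$0$. A control of zero cost would need both $X\equiv0$ and $|\dot X|=1$. The step
that fails is \cite[Lemma 2.4]{Shao}, which deduces almost everywhere convergence
of controls from weak convergence.

Our purpose is to find the systems for which the conclusion of that theorem is
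true. We first prove it for a class of systems with uncontrolled noise, in which
the control moves the state along an invariant family of noise directions. The
noise may be degenerate and may change rank. In this class we obtain more than is
stated in \cite{Shao}: costs and rates need only be measurable in the state, the
feedback is Markov, the closed-loop equation is pathwise unique, and the feedback
is optimal among all weak relaxed controls. The main tool is a version of the
Zvonkin--Veretennikov theorem for such degenerate equations, with no regularity of
the feedback in any variable.

We then prove converses. Under the assumptions of \cite{Shao}, the conclusion
fails for \emph{every} system whose diffusion coefficient depends on the control.
Next, let the system be smooth, with noise of constant rank which is involutive or
contains the control directions. Then the Lie ideal generated by the control must
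lie in the range of the noise. Under a further constant rank or analyticity
assumption, the necessary and the sufficient conditions coincide. The transition
rates do not enter either of them.

Several ideas are borrowed. The existence proof uses the martingale optimality
principle of Davis and Varaiya \cite{DV}, Zvonkin's transformation and Bernstein's
method for gradient estimates. The argument for controlled noise combines Barlow's
rough coefficients with Tsirelson's use of correlated copies and local times
\cite{Ts97}. The bracket condition is obtained from a cascade of scales
accumulating at the initial time, as in Tsirelson's example \cite{Ts75}.
Separating two solutions by a random drift and the Berry--Esseen theorem is an idea
of Hess-Childs and Rowan \cite{HR}, who treat additive noise and, in the Brownian
case, unbounded drifts. Here the drift is bounded, so the random field has to be
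adapted to the geometry of the noise and combined with a bracket estimate.

The paper is organized as follows. Section 2 states the results and proves the
existence theorem. Section 3 proves the converses. The Appendix contains the
analytic estimates.

\section{Existence of optimal controls}

\subsection{Framework and statement of the results}

Let $\cS=\{1,\dots,N\}$ and $T>0$. Let $\pb(U)$ be the space of probability
measures on $U\subset\R^k$, with the Wasserstein distance $W_1$. An action is a
pair $a=(\mu,\nu)\in A:=\pb(U)\times\pb(U)$. The following are assumed throughout.
\begin{itemize}
\item[(H1)] $b:\R^d\times\cS\times\pb(U)\to\R^d$ and
$\sigma:\R^d\times\cS\times\pb(U)\to\R^{d\times d}$ are Lipschitz in $(x,\mu)$.
\item[(H2)] The rates $q_{ii'}(x,\nu)\ge0$, $i'\ne i$, satisfy
$\sum_{i'\ne i}q_{ii'}(x,\nu)\le M<\infty$.
\item[(H3)] Each $q_{ii'}$ is Borel in $x$ and continuous in $\nu$.
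\item[(H4)] $U$ is compact.
\end{itemize}
These are the hypotheses of \cite{Shao}, except that the rates there are Lipschitz.

Let $B$ be a $d$-dimensional Brownian motion. Let $N_1$ be an independent Poisson
random measure on $[0,T]\times[0,H]$ with Lebesgue intensity, where
$M\le H<\infty$. For each $(x,i,\nu)$, let $I_{ii'}(x,\nu)$, $i'\ne i$, be
consecutive intervals of lengths $q_{ii'}(x,\nu)$, starting from $0$. The
controlled system is
\begin{align}
\dd X_t&=b(X_t,\La_t,\mu_t)\,\dd t+\sigma(X_t,\La_t,\mu_t)\,\dd B_t,\label{X}\\
\dd\La_t&=\sum_{i'\ne\La_{t-}}(i'-\La_{t-})\,
N_1\big(\dd t,I_{\La_{t-}i'}(X_t,\nu_t)\big).\label{La}
\end{align}
For a given predictable process $(\mu_t,\nu_t)$ it has a unique solution.

\begin{definition}
Let $(X_s,\La_s)=(x,i)$. An $A$-valued process
$\alpha=(\mu_t,\nu_t)_{t\in[s,T]}$ is an \emph{admissible feedback control} if
\begin{itemize}
\item[$1^\circ$] it is predictable for the augmented filtration generated by the
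increments of $B$ and $N_1$ after time $s$, so that $(X,\La)$ is a strong solution;
\item[$2^\circ$] for almost every $t$, $(\mu_t,\nu_t)$ is measurable with respect
to the completed $\sigma$-field generated by $(X_u,\La_u)$, $s\le u\le t$.
\end{itemize}
The set of these controls is denoted by $\Pi_{s,x,i}$.
\end{definition}

For real-valued Borel functions $f$ and $g$ bounded from below, put
\[
J(s,x,i,\alpha)=\E\Big[\int_s^Tf(t,X_t,\La_t,\mu_t,\nu_t)\,\dd t+g(X_T)\Big],
\qquad V(s,x,i)=\inf_{\alpha\in\Pi_{s,x,i}}J(s,x,i,\alpha).
\]
The conclusion of \cite[Theorem 2.3]{Shao} is the following property of the system.
\begin{itemize}
\item[(E)] For all lower semicontinuous $f,g$ bounded from below and all $(s,x,i)$,
the infimum $V(s,x,i)$ is attained in $\Pi_{s,x,i}$.
\end{itemize}

Let $\mathcal A^a$ be the generator of \eqref{X}--\eqref{La} under the constant
action $a$. A \emph{relaxed control} consists of a filtered probability space, a
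predictable $\pb(A)$-valued process $r$, and an adapted c\`adl\`ag solution
$(X,\La)$ of the martingale problem for $\int\mathcal A^a\,r_t(\dd a)$. For a
function $F$ of the action we write $F(r_t)=\int F(a)\,r_t(\dd a)$, and the cost of
$r$ is defined with this convention. Its infimum $V^{\rm rel}$ satisfies
$V^{\rm rel}\le V$.

Our conditions concern one regime at a time, so we drop $i$ from the notation. Fix
$\mu_0\in\pb(U)$ and put
\[
b_0=b(\cdot,\mu_0),\qquad c_\mu=b(\cdot,\mu)-b_0,\qquad
D(x)=\operatorname{range}\sigma(x,\mu_0).
\]
Let $\sigma_1,\dots,\sigma_d$ be the columns of $\sigma(\cdot,\mu_0)$. When they
are smooth, let $\sigma_0=b_0-\frac12\sum_{j\ge1}(\nabla\sigma_j)\sigma_j$. Vector
fields are identified with first order operators, and smooth means $C^\infty$.
\begin{itemize}
\item[(G1)] $\sigma$ does not depend on $\mu$ and is invertible at every point.
\item[(G2)] $\sigma$ does not depend on $\mu$, and $b_0,\sigma$ are smooth. Every
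point has a neighborhood $\cO$ carrying smooth vector fields $Z_1,\dots,Z_m$ such
that
\begin{itemize}
\item[(i)] each $Z_k$ is a combination of $\sigma_1,\dots,\sigma_d$ with smooth
coefficients;
\item[(ii)] $[\sigma_j,Z_k]=\sum_l\gamma_{jk}^lZ_l$ for $0\le j\le d$, and
$[Z_p,Z_k]=\sum_l\bar\gamma_{pk}^lZ_l$, with smooth coefficients;
\item[(iii)] $c_\mu(x)$ is a combination of the $Z_k(x)$ with coefficients bounded
uniformly in $x\in\cO$ and $\mu$.
\end{itemize}
\end{itemize}

\begin{theorem}\label{t1}
Assume (H1)--(H4), and let each regime satisfy (G1) or (G2). Let $f$ and $g$ be
Borel and bounded from below, with $f$ lower semicontinuous in the action. Then for
every $(s,x,i)$ there is a Borel map $\alpha^*:[s,T]\times\R^d\times\cS\to A$ with
the following properties. The system \eqref{X}--\eqref{La} with
$(\mu_t,\nu_t)=\alpha^*(t,X_t,\La_{t-})$ has a pathwise unique strong solution, and
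\[
J(s,x,i,\alpha^*)=V(s,x,i)=V^{\rm rel}(s,x,i).
\]
In particular, (E) holds.
\end{theorem}

Call a regime \emph{regular} if $\sigma(\cdot,\mu_0)$ and all $b(\cdot,\mu)$ are
smooth, $D$ has constant rank, and either $D$ is involutive or every $c_\mu$ takes
values in $D$. Involutivity is automatic if $D$ is constant, if its rank is one, or
if $d\le2$. In a regular regime, let $\mathfrak I$ be the smallest Lie algebra of
vector fields which contains all $c_\mu$ and is invariant under $[\sigma_j,\cdot\,]$
for $0\le j\le d$. Put $\mathfrak I(x)=\{Z(x):Z\in\mathfrak I\}$, and consider the
condition
\begin{itemize}
\item[(L)] $\sigma$ does not depend on $\mu$, and $\mathfrak I(x)\subset D(x)$ for
every $x$.
\end{itemize}

\begin{theorem}\label{t2}
Assume (H1)--(H4). Suppose that
\begin{itemize}
\item[\rm(a)] $\sigma(x,i,\cdot)$ is not constant for some $(x,i)$; or
\item[\rm(b)] some regular regime does not satisfy (L).
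\end{itemize}
Then there are a bounded Lipschitz $f\ge0$ and a point $(x_0,i)$ such that, with
$g=0$, the value $V(0,x_0,i)$ is $0$, while every control satisfying $1^\circ$ has
positive cost. In particular, (E) fails.
\end{theorem}

\begin{corollary}\label{cor}
Assume (H1)--(H4).
\begin{itemize}
\item[\rm(a)] If $\sigma$ is everywhere invertible, then (E) holds if and only if
$\sigma$ does not depend on $\mu$.
\item[\rm(b)] Let every regime be regular. Suppose that in each regime either
$\dim\mathfrak I(x)$ is constant, or the coefficients are real analytic in $x$ and
the fields $c_\mu$ span a finite-dimensional space. Then (E) holds if and only if
every regime satisfies (L).
\item[\rm(c)] Let $b(x,i,\mu)=F_ix+C_i\int u\,\mu(\dd u)$ and
$\sigma(x,i,\mu)=\Sigma_i$, and let $U$ have nonempty interior. Then (E) holds if
and only if
\[
\operatorname{range}\,[C_i,F_iC_i,\dots,F_i^{d-1}C_i]\subset
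\operatorname{range}\Sigma_i\qquad\text{for every }i\in\cS.
\]
\end{itemize}
\end{corollary}

\begin{remark}
Under (G1), Theorem \ref{t1} is a modest extension of the known nondegenerate
theory. The new case is (G2). For an example, take smooth coefficients and
$x=(y,z)$. Let $y$ solve an uncontrolled equation not involving $z$, with
arbitrarily degenerate noise. Let only the drift of $z$ be controlled. Suppose that
some components of $B$ do not drive $y$ and drive $z$ through an invertible matrix.
Then (G2) holds with $Z_k=\partial_{z_k}$. In contrast, Corollary \ref{cor}(c) shows
that (E) fails for $\dd X^1=X^2\dd t$, $\dd X^2=u\,\dd t+\dd B^2$, $|u|\le1$,
although the control acts in the direction of the noise.

The map $\alpha^*$ may depend on the initial data. We do not prove the necessity of
a bracket condition for regimes that are not regular.
\end{remark}

\subsection{Proof of Theorem \ref{t1}}

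We begin with the closed-loop equations. Let $\sigma^+$ denote the Moore--Penrose
inverse, and put $\lambda(x,i,a)=\sigma^+(x,i)c_\mu(x,i)$. Under (G1) or (G2) we
have $c_\mu=\sigma\lambda$. The function $\lambda$ is Borel and is locally bounded
in $x$, uniformly in $a$. Let $\tau_R$ be the exit time of $X$ from the ball of
radius $R$. By linear growth, for fixed initial data and every relaxed control,
\begin{equation}\label{exit}
\PP(\tau_R\le T)\le C/R^2 .
\end{equation}

Let $v:[0,T]\times\R^d\times\cS\to\pb(A)$ be Borel. In a fixed regime, the equation
\begin{equation}\label{closed}
\dd X_t=b\big(X_t,v(t,X_t)\big)\dd t+\sigma(X_t)\,\dd B_t
\end{equation}
has a weak solution from every initial time and point, by Girsanov's theorem and
non-explosion. It is also pathwise unique. Under (G2) this is Lemma \ref{pu} below.
Under (G1) it follows by localization from \cite{V81}, which gives pathwise
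uniqueness for a bounded Borel drift and a bounded, Lipschitz, uniformly
nondegenerate diffusion coefficient. Weak existence and pathwise uniqueness from all
points imply that every solution is a fixed Borel, nonanticipating function of its
initial data and of $B$ \cite[Theorem 21.14]{Kal}. Apply this between successive
atoms of $N_1$. It follows that \eqref{X}--\eqref{La}, with $b$ and $q$ averaged
over $v(t,X_t,\La_{t-})$, has a pathwise unique strong solution.

By the representation theorems for martingales and point processes
\cite[Section II.7]{IW}, every relaxed control solves \eqref{X}--\eqref{La}, with
averaged $b$ and $q$, on an extension of its probability space. In particular, the
martingale problem associated with $v$ has a unique solution.

\medskip\noindent\textbf{Proof of Theorem \ref{t1}.}
We may take $s=0$ and $f,g\ge0$. We may also assume
$V^{\rm rel}:=V^{\rm rel}(0,x,i)<\infty$, since otherwise a constant control is
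optimal.

\textbf{Step 1.} We show that the laws of $(X,\La)$ under relaxed controls are
uniformly absolutely continuous with respect to one finite measure.

Let $n$ be the number of atoms of $N_1$. For $\mathbf i\in\cS^n$, let
$\La^{\mathbf i}$ start at $i$ and take the values listed in $\mathbf i$ at the
successive atoms. Let $X^{\mathbf i}$ solve \eqref{X} with this regime process and
the control $\mu_0$. The measure on path space
\[
\mathsf R(F)=\E\sum_{\mathbf i\in\cS^n}\one_F(X^{\mathbf i},\La^{\mathbf i})
\]
is finite, because $n$ is a Poisson variable.

Given a relaxed control, remove the drift $\sigma\lambda$ up to time $\tau_R$ by
Girsanov's theorem. Under the new measure $\mathbb Q$, the shifted Brownian motion
and $N_1$ have the original joint law, and
$\E_{\mathbb Q}(\dd\PP/\dd\mathbb Q)^2\le C_R^2$. On $\{\tau_R>T\}$ the path
$(X,\La)$ is one of the paths $(X^{\mathbf i},\La^{\mathbf i})$ built from these
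noises. The Cauchy--Schwarz inequality and \eqref{exit} give
\begin{equation}\label{uac}
\PP\big((X,\La)\in F\big)\le C_R\,\mathsf R(F)^{1/2}+C/R^2 .
\end{equation}

\textbf{Step 2.} We find an optimal relaxed Markov feedback.

Take a minimizing sequence of relaxed controls. Let $p^n_t$ be the law of
$(X^n_t,\La^n_t)$, and let $m_n$ be the occupation measure
\[
\int F\,\dd m_n=\E\int_0^TF(t,X^n_t,\La^n_t,r^n_t)\,\dd t .
\]
Second moments are uniformly bounded, $A$ is compact, and the curves
$t\mapsto p^n_t$ are weakly equicontinuous. Along a subsequence, $m_n\to m$ weakly
and $p^n_t\to p_t$ weakly for every $t$, with $p$ weakly continuous. Disintegrate
\[
m=\dd t\,p_t(\dd y,\dd i')\,v(t,y,i')(\dd a).
\]

By \eqref{uac}, the measures $p^n_T$ and the time--state marginals of $m_n$ are
uniformly absolutely continuous with respect to fixed finite measures. By the
theorems of Lusin and Scorza-Dragoni, $p^n_T\to p_T$ therefore holds against bounded
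Borel functions, and $m_n\to m$ against bounded measurable functions continuous in
$a$. The function $f$ is an increasing limit of functions of the latter kind, by
inf-convolution in $a$. Hence
\[
\int f\,\dd m+\int g\,\dd p_T\le V^{\rm rel},\qquad
p_t(\varphi)=\varphi(x,i)+\int\one_{[0,t]}\,\mathcal A^a\varphi\,\dd m
\]
for every $t$ and every $\varphi$ with $\varphi(\cdot,i')\in C_c^2$ for all $i'$.

We use the superposition principle \cite[Theorem 1.5]{RXZ}. It applies, in
particular, to generators with Borel coefficients, $b$ and $\sigma$ of linear
growth, and bounded jump rates and sizes. It states that every weakly continuous
probability solution of the forward equation is the family of marginals of a
solution of the martingale problem. Regard $\R^d\times\cS$ as a subset of
$\R^{d+1}$. We conclude that the strong solution $(X,\La)$ with feedback
$v_t=v(t,X_t,\La_{t-})$ has marginals $p_t$. So $v$ has cost $V^{\rm rel}$.

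\textbf{Step 3.} We remove the randomization.

Work with this strong solution, in the filtration of $(B,N_1)$. Write
$f_t(a)=f(t,X_t,\La_{t-},a)$, and define $\lambda_t(a)$ in the same way. Let
$q^{i'}_t(a)$ be the rate of a jump to $i'\ne\La_{t-}$, and let $I^{i'}_t$ be the
interval of marks, of length $q^{i'}_t(v_t)$, which causes this jump. Martingale
representation gives
\[
\mathcal M_t:=\E\Big[\int_0^Tf_u(v_u)\,\dd u+g(X_T)\,\Big|\,\mathscr F_t\Big]
=V^{\rm rel}+\int_0^t\zeta\cdot\dd B+\int_0^t\!\!\int\xi\,\dd\widetilde N_1,
\]
where $\int|\zeta|^2\dd t+\iint|\xi|\,\dd z\,\dd t<\infty$ a.s. Let $\xi^{i'}_t$ be
the mean of $\xi(t,\cdot)$ over $I^{i'}_t$, or $0$ if that interval is empty. Put
\[
h_t(a)=f_t(a)+\zeta_t\cdot\lambda_t(a)+\sum_{i'\ne\La_{t-}}\xi^{i'}_tq^{i'}_t(a).
\]

Consider a predictable $\pb(A)$-valued process $r$. Set
$\rho(t,z)=q^{i'}_t(r_t)/q^{i'}_t(v_t)$ for $z\in I^{i'}_t$, and $\rho=1$ outside
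these intervals. Suppose that, a.s. and for almost every $t$,
\begin{equation}\label{comp}
q^{i'}_t(v_t)=0\ \Rightarrow\ q^{i'}_t(r_t)=0,\qquad
\int_0^T\!\Big(f_u(r_u)+\int|\xi|\rho\,\dd z\Big)\dd u<\infty,\qquad
h_t(r_t)\le h_t(v_t).
\end{equation}
Take the stochastic exponential of
$\int(\lambda(r)-\lambda(v))\cdot\dd B+\iint(\rho-1)\,\dd\widetilde N_1$. Such an
exponential is a uniformly integrable martingale when
\[
\int|\lambda(r)-\lambda(v)|^2\dd t+\iint(\sqrt\rho-1)^2\dd z\,\dd t
\]
is bounded \cite{LM}. This holds up to $\tau_R$. The bound \eqref{exit} holds under
each of the stopped measures, so the exponential is a martingale on $[0,T]$. It
defines a measure $\PP^r\ll\PP$ under which $(X,\La,r)$ is a relaxed control.

By Girsanov's theorem,
\[
\mathcal M_t+\int_0^t\big(f_u(r_u)-f_u(v_u)\big)\dd u
+\int_0^t\big(h_u(v_u)-h_u(r_u)\big)\dd u
\]
is a $\PP^r$-local martingale. It is nonnegative, hence a supermartingale. Thus the
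cost $J(r)$ of this relaxed control satisfies
\begin{equation}\label{gap}
J(r)+\E^r\int_0^T\big(h_t(v_t)-h_t(r_t)\big)\dd t\le V^{\rm rel}\le J(r).
\end{equation}

First take $r_t(\dd a)$ proportional to
$(1+\one_{\{h_t(a)\le h_t(v_t)\}})\,v_t(\dd a)$. Then $v_t/2\le r_t\le2v_t$, so
\eqref{comp} holds and $\PP^r\sim\PP$. Moreover, $h_t(r_t)<h_t(v_t)$ unless $h_t$ is
$v_t$-a.e. constant. By \eqref{gap},
\begin{equation}\label{flat}
h_t(a)=h_t(v_t)\quad\text{for $v_t$-a.e. }a,\qquad \dd t\otimes\PP\text{-a.e.}
\end{equation}

Finally, choose a Borel map $\Psi(t,y,i',\theta)$ such that $\Psi(t,y,i',\cdot)$
sends Lebesgue measure on $[0,1]$ to $v(t,y,i')$. Let $r^\theta_t$ be the Dirac mass
at $\Psi(t,X_t,\La_{t-},\theta)$. Since $\int_0^1r^\theta_t\,\dd\theta=v_t$,
Fubini's theorem and \eqref{flat} show that $r^\theta$ satisfies \eqref{comp} for
almost every $\theta$. Fix such a $\theta$ and put $\alpha^*=\Psi(\cdot,\theta)$.
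Under $\PP^{r^\theta}$ the process $(X,\La)$ solves the martingale problem for
$\alpha^*$, and its cost is $V^{\rm rel}$ by \eqref{gap}. The strong solution with
feedback $\alpha^*$ has the same law, and its control is admissible. \qed

\begin{lemma}\label{pu}
Under (G2), pathwise uniqueness holds for \eqref{closed}, for every Borel $v$ and
every initial time and point.
\end{lemma}

\begin{proof}
Condition at the first time when two solutions separate. It then suffices to show
that two solutions $X,\widehat X$ starting from $(0,x_0)$ agree on a random interval
of positive length.

Shrink the neighborhood $\cO$ of $x_0$ in (G2). Modify all fields and coefficients
outside $\cO$ so that they belong to $C_c^\infty(\R^d)$; the identities in (G2) are
used only on $\cO$. Put $L=\sigma_0+\frac12\sum_{j\ge1}\sigma_j^2$, with semigroup
$P_t$, and $\ns=(\sigma_1,\dots,\sigma_d)$. On $\cO$ the drift in \eqref{closed} is
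$b_0+\sum_k\kappa^k(t,x)Z_k$, where the coefficient vector $\kappa$ of least norm is
bounded and Borel.

Let $\cO_1,\cO_2$ be the balls about $x_0$ of radii $\varrho,2\varrho$, with
$\overline{\cO}_2\subset\cO$. Choose uniformly bounded smooth functions $\kappa_n$,
supported in $\cO_2$ in space, which converge to $\kappa$ on $[0,T]\times\cO_1$ in
$L^2$ of the occupation measures of both $X$ and $\widehat X$. Below,
$T_0\le1\wedge T$ is small, and constants do not depend on $n$ or $T_0$.

\textbf{Step 1.} Let $u$ be the smooth $\R^m$-valued solution of
\[
\partial_tu+Lu+\sum_p\kappa_n^pZ_pu=-\kappa_n,\qquad u(T_0,\cdot)=0 .
\]
Let $w=Zu$ denote the matrix $(Z_ku^l)_{l,k}$, and put $G=1+|\ns w|$. Then
$(\partial_t+L)u=-h$ with $h=(I+w)\kappa_n$. Lemma A of the Appendix gives
\[
\sup_{[0,T_0]\times\cO_2}|w|\le C\sqrt{T_0}\,\|h\|_\infty
\le C\sqrt{T_0}\Big(1+\sup_{[0,T_0]\times\cO_2}|w|\Big).
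\]
For small $T_0$ we thus have $|w|\le1/2$ on $\cO_2$ and $\|h\|_\infty\le C$. By
Lemma A again,
\begin{equation}\label{kato}
\int_t^{T_0}P_{s-t}\big(\one_{\cO_2}G^2(s,\cdot)\big)\dd s\le CT_0
\quad\text{on }\R^d .
\end{equation}
Apply $Z_k$ to the equation for $u$ and use \eqref{comm}. On $\cO_2$ this gives
\begin{equation}\label{weq}
(\partial_t+L)w=-(I+w)Z\kappa_n+O(G).
\end{equation}

\textbf{Step 2.} Let $\tau$ be the minimum of $T_0$ and the exit time of $X$ from
$\cO_1$. Put $e_t=(\kappa-\kappa_n)(t,X_t)\one_{\{t<\tau\}}$ and $B^0_t=t$. For
$\theta\in[0,1]$, solve
\[
\dd X^\theta=\sum_{j=0}^d\sigma_j(X^\theta)\circ\dd B^j
+\sum_k\big(\kappa_n^k(t,X^\theta)+\theta e^k_t\big)Z_k(X^\theta)\,\dd t,
\qquad X^\theta_0=x_0 .
\]
Then $X^1=X$ on $[0,\tau]$, while $X^0$ does not depend on the solution $X$. The
coefficients are smooth in $(x,\theta)$ with bounded derivatives. Hence
$\theta\mapsto X^\theta$ has a version which is $C^1$ into $C([0,T_0];\R^d)$
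\cite[Chapter 4]{Kun}.

Let $\tau^\theta$ be the minimum of $T_0$ and the exit time of $X^\theta$ from
$\cO_2$. Along $X^\theta$, solve the linear equation
\[
\dd\xi^l=\Big(\sum_k(Z_k\kappa_n^l)\xi^k+e^l
-\sum_{p,k}(\kappa_n^p+\theta e^p)\bar\gamma^l_{pk}\xi^k\Big)\dd t
-\sum_{j=0}^d\sum_k\gamma^l_{jk}\xi^k\circ\dd B^j,\qquad\xi_0=0 .
\]
By (G2)(ii) and the product rule, $\sum_k\xi^kZ_k(X^\theta)$ solves the variational
equation of $\partial_\theta X^\theta$ up to $\tau^\theta$. So these two processes
agree up to $\tau^\theta$.

Put $\tilde\xi=(I+w(t,X^\theta))\xi$. By \eqref{weq}, the terms containing
$Z\kappa_n$ cancel in It\^o's formula. Up to $\tau^\theta$ we are left with
\[
\dd\tilde\xi=O\big(G|\tilde\xi|+|e|\big)\dd t+O\big(G|\tilde\xi|\big)\dd B .
\]
Let $\Xi_t=C_*\int_0^tG^2(s,X^\theta_s)\,\dd s$ with $C_*$ large. Up to
$\tau^\theta$, the process $\exp(-\Xi_t)|\tilde\xi_t|^2$ is bounded by
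$\int_0^t|e|^2\dd s$ plus a local martingale starting at $0$. Lenglart's inequality
with exponent $3/4$, followed by H\"older's inequality, yields
\[
\E\sup_{t\le\tau^\theta}|\tilde\xi_t|
\le C\Big(\E\int_0^{T_0}|e|^2\dd t\Big)^{1/2}
\Big(\E\exp\big(\tfrac32\Xi_{\tau^\theta}\big)\Big)^{1/3}.
\]
By (G2)(i), a Girsanov transformation with bounded kernel turns $X^\theta$ into the
$L$-diffusion up to $\tau^\theta$. For that diffusion, \eqref{kato} and Khasminskii's
lemma bound the mean of $\exp(3\Xi_{\tau^\theta})$ by $2$, once $T_0$ is small. By
the Cauchy--Schwarz inequality, the last factor above is bounded uniformly in $n$
and $\theta$.

\textbf{Step 3.} Decrease $\theta$ from $1$. As long as
$\sup_{t\le\tau}|X^\theta_t-X_t|<\varrho$, we have $\tau^\theta\ge\tau$. Consequently
\[
\E\Big[\varrho\wedge\sup_{t\le\tau}|X_t-X^0_t|\Big]
\le\int_0^1\E\sup_{t\le\tau^\theta}|\partial_\theta X_t^\theta|\,\dd\theta
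\le C\Big(\E\int_0^{T_0}|e|^2\dd t\Big)^{1/2}.
\]
The right side tends to $0$ as $n\to\infty$. The same holds for $\widehat X$, with
its own time $\widehat\tau$ and the same processes $X^0$. Hence $X=\widehat X$ on
$[0,\tau\wedge\widehat\tau]$.
\end{proof}

\section{Necessity of the conditions}

We first reduce Theorem \ref{t2} to a question about one regime. A
\emph{constraint} is a closed set $\Gamma\subset[0,T]\times\R^d\times\pb(U)$ whose
section over every $(t,x)$ is nonempty. A \emph{strong solution of $\Gamma$ from
$(x_0,i)$} is a pair $(X,\mu)$, predictable for the augmented filtration of $B$,
such that
\[
\dd X_t=b(X_t,i,\mu_t)\,\dd t+\sigma(X_t,i,\mu_t)\,\dd B_t,\qquad X_0=x_0,
\]
and $(t,X_t,\mu_t)\in\Gamma$ holds $\dd t\otimes\PP$-a.e.

\begin{lemma}\label{red}
If some constraint has no strong solution from $(x_0,i)$, then the conclusion of
Theorem \ref{t2} holds.
\end{lemma}

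\begin{proof}
Put $f=1\wedge\operatorname{dist}((t,x,\mu),\Gamma)$. Let $\hat\mu(t,x)$ be a Borel
selection of $\Gamma$. Given a partition $(t_n)$, use $\hat\mu(t_n,X_{t_n})$ on
$(t_n,t_{n+1}]$ and keep $\nu$ constant. This control is admissible, and its running
cost is at most $|t-t_n|+|X_t-X_{t_n}|$. Thus $V(0,x_0,i)=0$.

Suppose that a control satisfying $1^\circ$ has zero cost. Write it as a predictable
functional of $(B,N_1)$, and substitute the empty configuration for $N_1$. The event
that $N_1$ has no atom has positive probability and is independent of $B$. On this
event $\La\equiv i$. So the substituted control gives a strong solution of $\Gamma$,
a contradiction.
\end{proof}

From now on the regime is fixed and omitted.

\subsection{Proof of Theorem \ref{t2}(a)}

Some entry $\sigma_{pl}(x_0,\cdot)$ is not constant, and $\pb(U)$ is connected. So
there are an open ball $\cO$ about $x_0$ and a nondegenerate compact interval
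$I\not\ni0$ such that $I\subset\sigma_{pl}(x,\pb(U))$ for all $x\in\cO$. Choose
$h_0$ and $h_1>0$ so that the continuous function
\[
h(t,z)=h_0+2h_1\sum_{m\ge1}2^{-m/4}\cos(2^mz+16^mt)
\]
takes values in $I$. Consider the constraint
\[
\Gamma=\{(t,x,\mu):\ x\notin\cO\ \text{ or }\ \sigma_{pl}(x,\mu)=h(t,x_p)\}.
\]
Suppose that it has a strong solution $(X,\mu)$ from $x_0$. Let $\tau>0$ be the
minimum of $T$ and the exit time of $X$ from $\cO$.

\textbf{Step 1.} We compare $X$ with a correlated copy. Let $\widehat B$ be an
independent Brownian motion, and let $B'=\rho B+\sqrt{1-\rho^2}\,\widehat B$ with
$\rho\in[1/2,1)$. Let $(X',\mu',\tau')$ be the same functionals of $B'$ as
$(X,\mu,\tau)$ are of $B$. Let $z_t,z'_t$ be the $p$-th coordinates of $X_t,X'_t$,
and put
\[
Y=z-z',\qquad\Delta_t=h(t,z_t)-h(t,z'_t),\qquad\varsigma=\tau\wedge\tau' .
\]
Constants below do not depend on $\rho$. If $\mathsf s,\mathsf s'$ are the $p$-th
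rows of the two diffusion matrices, then
\[
\dd\langle Y\rangle/\dd t=\rho|\mathsf s-\mathsf s'|^2
+(1-\rho)\big(|\mathsf s|^2+|\mathsf s'|^2\big).
\]
For almost every $t<\varsigma$, this is positive and is at least $\Delta_t^2/2$. By
Tanaka's formula, the local times of $Y$ at time $\varsigma$ have uniformly bounded
means. The occupation formula now gives
\begin{equation}\label{occ}
\E\int_0^\varsigma\one_{\{Y_t=0\}}\dd t=0,\qquad
\E\int_0^\varsigma\one_{\{|Y_t|\le r\}}\Delta_t^2\,\dd t\le Cr\quad(r>0).
\end{equation}

\textbf{Step 2.} We bound the time spent by $Y$ near $0$. Let $0\le\eta\le1$ be
smooth, equal to $1$ on $\{1\le|y|\le2\}$ and supported in $\{1/2\le|y|\le3\}$. Put
\[
\eta_n=\eta(2^nY),\qquad
E_n=e^{\mathrm i2^nz}-e^{\mathrm i2^nz'},\qquad
a_n=\E\int_0^\varsigma\eta_n\,\dd t .
\]
Then $|E_n|\ge2\sin(1/4)$ wherever $\eta_n\ne0$, and
\[
\Delta_t=h_1\sum_m2^{-m/4}
\big(e^{\mathrm i16^mt}E_m+e^{-\mathrm i16^mt}\overline{E_m}\big).
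\]
Multiply this by $\eta_ne^{-\mathrm i16^nt}\overline{E_n}$, integrate up to
$\varsigma$ and take means. The one nonoscillating term is at least $c2^{-n/4}a_n$.
Every other term is $h_12^{-m/4}$ times an expression
\[
\E\int_0^\varsigma e^{\mathrm i\omega t}F(z_t,z'_t)\,\dd t,\qquad
|\omega|\ge\tfrac12\,16^{m\vee n},\quad\|F\|_{C^2}\le C4^{m\vee n}.
\]
It\^o's formula for $e^{\mathrm i\omega t}F(z_t,z'_t)/(\mathrm i\omega)$ bounds this
expression by $C4^{-n}$. Using \eqref{occ}, we get
\[
c2^{-n/4}a_n\le2\,\E\int_0^\varsigma\eta_n|\Delta_t|\,\dd t+C4^{-n}
\le C(2^{-n}a_n)^{1/2}+C4^{-n}.
\]
Hence $a_n\le C2^{-n/2}$. Sum over the scales and use the first part of \eqref{occ}:
\begin{equation}\label{near}
\E\int_0^\varsigma\one_{\{|Y_t|\le2^{-n}\}}\dd t\le C2^{-n/2}.
\end{equation}

\textbf{Step 3.} Let $\rho\to1$. Then $B'\to B$, and $B'$ always has the law of $B$.
By Lusin's theorem, $(X',\tau')\to(X,\tau)$ in probability. So \eqref{near} gives
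$\E\tau\le C2^{-n/2}$ for every $n$, which contradicts $\tau>0$. Lemma \ref{red}
completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}(b)}

By part (a) we may assume that $\sigma$ does not depend on $\mu$. We make three
preparations.

\emph{Control directions outside $D$.} Suppose that $c_{\mu_1}(x_0)\notin D(x_0)$.
Since the regime is regular, $D$ is then involutive. The Frobenius theorem gives a
smooth function $y$ near $x_0$ with $y(x_0)=0$, $\sigma_jy=0$ for $j\ge1$, and
$c_{\mu_1}y(x_0)>0$. Choose a number $\beta$ and a small open ball $\cO$ about $x_0$
on which $\sigma_0y<\beta<(\sigma_0+c_{\mu_1})y$. Let $\Gamma$ allow all actions when
$x\notin\cO$. For $x\in\cO$, let it allow $\mu_0$ where $y(x)\ge\beta t$ and $\mu_1$
where $y(x)\le\beta t$, and nothing else.

For a solution of $\Gamma$, the process $z_t=y(X_t)-\beta t$ is absolutely continuous
until $X$ leaves $\cO$. It satisfies $z_0=0$, $z\dot z\le0$ and $\dot z\ne0$ a.e.
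This is impossible, and Lemma \ref{red} applies. We may therefore assume that every
$c_\mu$ takes values in $D$.

\emph{Reduction to iterated brackets.} Let $\mathfrak M$ be the space of smooth
fields which, together with all their iterated brackets with
$\sigma_0,\dots,\sigma_d$, take values in $D$. Let $Z,Z'\in\mathfrak M$. Since the
rank is constant, $Z=\sum_{j\ge1}g_j\sigma_j$ with smooth $g_j$. Hence
\[
[Z,Z']=\sum_{j\ge1}\big(g_j[\sigma_j,Z']-(Z'g_j)\sigma_j\big)
\]
takes values in $D$. By the Jacobi identity, $[Z,Z']\in\mathfrak M$. So $\mathfrak M$
is an invariant Lie algebra, and it contains $\mathfrak I$ if it contains all
$c_\mu$. Since (L) fails, some $c:=c_{\mu_1}$ is not in $\mathfrak M$.

\emph{Choice of the initial point.} Let $\pi(x)$ be the orthogonal projection onto
$D(x)^\perp$; it is smooth. Choose a unit vector $e$ such that the one-form
$\omega_x=\langle e,\pi(x)\,\cdot\,\rangle$ fails to annihilate some iterated bracket
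of $c$. Let $\mathcal L_j$, $j\ge1$, be the Lie derivative along $\sigma_j$. Let
$\mathcal L_0$ be the Lie derivative along $\sigma_0$ plus
$\frac12\sum_{j\ge1}\mathcal L_j^2$. For a word $I$ in $\{0,\dots,d\}$, let
$\mathcal L_I$ be the corresponding product. The weight $\|I\|$ is the length of $I$,
with the letter $0$ counted twice.

The span of the forms $\mathcal L_I\omega$ is invariant under the Lie derivatives
along $\sigma_0,\dots,\sigma_d$. By the Leibniz rule, the space of fields annihilated
by all these forms is invariant under every $[\sigma_j,\cdot\,]$. It therefore does
not contain $c$. Let $m$ be the least weight of a word for which
$a_I:=(\mathcal L_I\omega)(c)\not\equiv0$. Note that $m\ge1$. Choose $x_0$ and a ball
$\cO$ about it on which $\sum_{\|I\|=m}|a_I|$ is bounded away from zero.

Now compose $b(\cdot,\mu)$, $\sigma$ and $\pi$ with a smooth map of $\R^d$ which is
the identity near $\overline\cO$ and is constant outside a compact set. Until the
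last step of the proof we work with this \emph{localized system}. In it,
$b_0,\sigma,\pi$ are bounded with all derivatives, $b$ is bounded and Lipschitz, and
$c_\mu=\sigma\lambda$ with $\lambda$ bounded. Let $\Phi_t$ be its stochastic flow
under the control $\mu_0$.

\begin{lemma}\label{small}
For $x\in\cO$ and $0<\ell\le1$,
\[
\PP\Big(\big|\pi(\Phi_\ell(x))\,\nabla\Phi_\ell(x)\,c(x)\big|\le\ell^{m/2+1/4}\Big)
\le C\ell^{1/(4m)} .
\]
\end{lemma}

\begin{proof}
It\^o's formula for the pull-back reads
$\dd(\Phi_t^*\omega)=\sum_{j=0}^d\Phi_t^*(\mathcal L_j\omega)\,\dd B^j_t$, with
$B^0_t=t$. Iterate it, and let $B^I_t$ denote the iterated It\^o integrals. Terms of
weight less than $m$ vanish on $c(x)$, and $\nabla\Phi_t$ has bounded moments. Hence
\[
(\Phi_\ell^*\omega)(c)(x)=\sum_{\|I\|=m}a_I(x)B^I_\ell+R,\qquad
\|R\|_2\le C\ell^{(m+1)/2}.
\]
The sum has the law of $\ell^{m/2}Q$, where $Q=\sum_{\|I\|=m}a_I(x)B^I_1$.

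The variables $B^I_1$ with $\|I\|=m$ are linearly independent. Indeed, a combination
which vanishes at time $1$ vanishes at all times, by scaling. Uniqueness of the It\^o
decomposition then allows an induction on the length of the words. Therefore
$\|Q\|_2$ is bounded away from zero for $x\in\cO$.

The Carbery--Wright inequality \cite{CW} states that
$\PP(|Q|\le\alpha\|Q\|_2)\le C_m\alpha^{1/m}$ for every nonzero polynomial $Q$ of
degree at most $m$ in Gaussian variables. It passes to $L^2$ limits, so it applies
here. Take $\alpha$ of order $\ell^{1/4}$, and apply Chebyshev's inequality to $R$.
\end{proof}

Call a pair $(x,x')$ \emph{$\eps$-separated} if
\[
|x-x'|\le\eps^{39}\qquad\text{and}\qquad|\pi(x)(x-x')|\ge\eps^{41}.
\]

\begin{lemma}\label{amp}
There are $\eta>0$ and $C$ with the following property. For every small $\eps$ there
is a random feedback $\mu(t,x)$, independent of $B$, on a deterministic time interval
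of length at most $C\eps^\eta$. It is piecewise constant in $t$ and locally Lipschitz
in $x$. Let $X,X'$ solve the localized equation with this feedback and the same $B$,
starting from an $\eps$-separated pair $(x,x')$ with $x\in\cO$. Then their terminal
values are $\eps^{4/5}$-separated with probability at least $1-C\eps^\eta$. Here the
probability is taken over both $B$ and the feedback.
\end{lemma}

\begin{proof}
The feedback has two phases. The first converts a small displacement transverse to
$D$ into a much larger displacement. The second makes the new displacement transverse
to $D$. Put $Y=X-X'$ and
\[
\beta=\eps^{42},\quad\delta=\eps^{44},\quad K=\lceil\eps^{-24}\rceil,\quad
s=K\delta\asymp\eps^{20},\quad\kappa=\delta\sqrt K\in[\eps^{32},2\eps^{32}].
\]

\textbf{Step 1.} We construct the feedback. Let
$\Theta_y=\beta^{-1/2}(I-\pi(y))+\beta^{-1}\pi(y)$. Its determinant does not depend
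on $y$. Take a smooth $\chi$ supported in the unit ball with $\|\chi\|_{L^2}=1$. Let
$G(y)$ be the integral of
\[
k_y(z)=(\det\Theta_y)^{1/2}\chi\big(\Theta_y(z-y)\big)
\]
against a white noise on $\R^d$. This is a centered Gaussian field with unit variance
and smooth paths. It has two properties:
\begin{gather}
\E|G(y)-G(y')|^2\le C|\Theta_y(y-y')|^2,\label{G1}\\
G(y)\text{ and }G(y')\text{ are independent if }|\pi(y)(y-y')|>C\beta.\label{G2}
\end{gather}
For \eqref{G1}, change variables to $\Theta_y(z-y)$ in $\|k_y-k_{y'}\|_{L^2}$ and use
\[
\|\Theta_{y'}\Theta_y^{-1}-I\|\le C\beta^{-1/2}|y-y'|\le C|\Theta_y(y-y')|.
\]
For \eqref{G2}, suppose that $z$ lies in the supports of both $k_y$ and $k_{y'}$.
Then $|z-y|$ and $|z-y'|$ are at most $\sqrt\beta$, while $|\pi(y)(z-y)|$ and
$|\pi(y')(z-y')|$ are at most $\beta$. Since $\pi$ is Lipschitz,
$|\pi(y)(y-y')|\le C\beta$.

For $r\in\R$, put $\mu^r=(1-\theta)\mu_0+\theta\mu_1$ with $\theta=\min(r^+,1)$. Let
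$G_0,\dots,G_{K-1}$ be independent copies of $G$. Use the feedback $\mu^{G_n(x)}$ on
$[n\delta,(n+1)\delta)$. Then use $\mu_0$ on $[s,s+\ell]$, where
$\ell^{m/2+1/4}=\eps^{1/5}$.

\textbf{Step 2.} We estimate the first phase. Let $\bar b(y)$ be the mean of
$b(y,\mu^r)$ for a standard normal $r$, and put $\phi(y,r)=b(y,\mu^r)-\bar b(y)$.
Both functions are bounded and Lipschitz. Let $\mathcal G_n$ be generated by $B$ up
to time $n\delta$ and by $G_0,\dots,G_{n-1}$. Set
\[
\gamma_n=G_n(X_{n\delta}),\qquad
R_n=\int_{n\delta}^{(n+1)\delta}\phi(X_t,G_n(X_t))\,\dd t
-\delta\,\phi(X_{n\delta},\gamma_n).
\]
Let $X^0$ be the diffusion with drift $b_0$ started at $y=X_{n\delta}$ at time
$n\delta$. Given $\mathcal G_n$ and $G_n$, Girsanov's theorem shows that the laws of
$X$ and $X^0$ on this step differ by at most $C\sqrt\delta$ in total variation. The
process $X^0$ is independent of $G_n$, and $\phi(y',G_n(y'))$ is centered for every
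$y'$. Since $\pi(y)\sigma(y)=0$, on this step we also have
\[
\E\big[|\Theta_y(X^0_t-y)|^2\,\big|\,\mathcal G_n\big]
\le C(\delta/\beta+\delta^2/\beta^2)\le C\eps^2 .
\]
These facts and \eqref{G1} give
\[
\big|\E[R_n|\mathcal G_n]\big|\le C\delta^{3/2},\qquad
\E\big[|R_n|^2\,\big|\,\mathcal G_n\big]\le C\delta^2\eps^2 .
\]
By Doob's inequality,
\begin{equation}\label{sums}
\Big\|\max_k\Big|\sum_{n<k}R_n\Big|\Big\|_2\le C\kappa(\eps+\sqrt s)\le C\kappa\eps,
\qquad
\Big\|\max_k\Big|\sum_{n<k}\delta\,\phi(X_{n\delta},\gamma_n)\Big|\Big\|_2\le C\kappa .
\end{equation}
The same bounds hold for $X'$, with $\gamma'_n=G_n(X'_{n\delta})$. The remaining terms
in the equation for $Y$ come from the Lipschitz coefficients $\bar b$ and $\sigma$.
Gronwall's lemma thus gives
\begin{equation}\label{Yb}
\Big\|\sup_{t\le s}|Y_t|\Big\|_2\le C\kappa .
\end{equation}

Because $\pi c_\mu=0$ for every $\mu$, the drift and diffusion coefficients of the
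It\^o process $\pi(X_t)Y_t$ are $O(|Y_t|)$. Its maximal displacement on $[0,s]$
therefore has $L^2$ norm at most $C\kappa\sqrt s\le C\eps^{42}$. So the event
\[
\Omega_1=\big\{|\pi(X_t)Y_t|\ge\tfrac12\eps^{41}\text{ for all }t\le s\big\}
\]
has probability at least $1-C\eps^2$.

Put $\tilde\gamma_n=\gamma'_n$ if $|\pi(X_{n\delta})Y_{n\delta}|\ge\frac12\eps^{41}$.
Otherwise let $\tilde\gamma_n$ be an auxiliary independent standard normal variable,
which we adjoin to $\mathcal G_{n+1}$. By \eqref{G2}, for small $\eps$ the pairs
$(\gamma_n,\tilde\gamma_n)$ are independent standard normal vectors in $\R^2$. Define
\[
S=K^{-1/2}\sum_{n<K}\big(\phi(x,\gamma_n)-\phi(x,\tilde\gamma_n)\big).
\]
If $x$ is replaced by $X_{n\delta}$ in the first term and by $X'_{n\delta}$ in the
second, then $S$ changes by a sum of martingale differences, of $L^2$ norm at most
$C\sqrt s$. By \eqref{Yb}, the coefficients $\bar b$ and $\sigma$ contribute at most
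$C\kappa\sqrt s$ to $Y_s$ in $L^2$. Also $|Y_0|\le\kappa\eps^7$. Together with
\eqref{sums}, this proves
\begin{equation}\label{clt}
\E\big[|Y_s/\kappa-S|^2;\,\Omega_1\big]\le C\eps^2 .
\end{equation}

\textbf{Step 3.} We estimate the second phase. Its flow $\Phi$ has the law of
$\Phi_\ell$ and is independent of the first phase. Put
$\mathsf M=\pi(\Phi(x))\nabla\Phi(x)$. The first two derivatives of $\Phi$ have
uniformly bounded moments. So, for fixed $y,y'$,
\[
\E\big|\pi(\Phi(y))\big(\Phi(y)-\Phi(y')\big)-\mathsf M(y-y')\big|
\le C|y-y'|\big(|y-x|+|y'-x|\big).
\]
With \eqref{Yb} and \eqref{clt} we obtain
\begin{equation}\label{end}
\E|Y_{s+\ell}|\le C\kappa,\qquad
\E\big[\,|\pi(X_{s+\ell})Y_{s+\ell}/\kappa-\mathsf MS|\,;\,\Omega_1\big]\le C\eps .
\end{equation}

By Lemma \ref{small} and Markov's inequality, we have $|\mathsf Mc(x)|\ge\eps^{1/5}$
and $\|\mathsf M\|\le\eps^{-1/5}$ outside an event of probability $C\eps^\eta$, for
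some $\eta>0$. Condition on such an $\mathsf M$, and project $\mathsf MS$ on the
direction of $\mathsf Mc(x)$. The result is a normalized sum of $K$ independent,
identically distributed, centered variables bounded by $C\eps^{-1/5}$. Each equals
$|\mathsf Mc(x)|$ when $\gamma_n\ge1$ and $\tilde\gamma_n\le0$, so its standard
deviation is at least $\eps^{1/5}/C$. The Berry--Esseen theorem gives
\[
\PP\big(|\mathsf MS|\le2\eps^{4/5}\,\big|\,\mathsf M\big)
\le C\eps^{3/5}+C\eps^{-2/5}K^{-1/2}.
\]
Apply Markov's inequality in \eqref{end}, and decrease $\eta$ if necessary. With
probability at least $1-C\eps^\eta$,
\[
|Y_{s+\ell}|\le\eps^{32-4/5}=(\eps^{4/5})^{39},\qquad
|\pi(X_{s+\ell})Y_{s+\ell}|\ge\eps^{32+4/5}=(\eps^{4/5})^{41}.\qedhere
\]
\end{proof}

\noindent\textbf{Completion of the proof of Theorem \ref{t2}(b).}
Take $\eps_0$ small, and put $\eps_k=\eps_0^{(5/4)^k}$. For $k\ge1$, take independent
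feedbacks from Lemma \ref{amp} with parameters $\eps_k$. Their durations are
summable. Place the $k$-th on $[t_k,t_{k-1})$, where $t_k\downarrow0$ and $t_0<T$.
Use $\mu_0$ from time $t_0$ on.

Start two solutions at time $t_n$ from $x_0$ and $x_0+\eps_n^{40}e'$, where $e'$ is a
unit vector orthogonal to $D(x_0)$. This pair is $\eps_n$-separated. The first
solution leaves $\cO$ before $t_0$ with probability at most $Ct_0$. By Lemma
\ref{amp}, the pair is $\eps_0$-separated at time $t_0$ with probability at least
$1-Ct_0-C\sum_k\eps_k^\eta$. For small $\eps_0$ this exceeds $1/2$, for every $n$.

Let $P_n$ be the conditional probability of this event given the feedback. Fatou's
lemma gives $\E\limsup_nP_n\ge1/2$. Fix a realization $\hat\mu(t,x)$ of the feedback
for which $\limsup_nP_n\ge1/2$, and consider
\begin{equation}\label{bad}
\dd X_t=b\big(X_t,\hat\mu(t,X_t)\big)\dd t+\sigma(X_t)\,\dd B_t,\qquad X_0=x_0 .
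\end{equation}
Its coefficients are bounded, Borel in $t$ and continuous in $x$. Extend the above
pairs as constants before time $t_n$. Together with $B$ they are tight. A weak limit
along a suitable subsequence gives two solutions $X,X'$ of \eqref{bad}, with the same
Brownian motion, such that
\[
\PP\big(|X_{t_0}-X'_{t_0}|\ge\eps_0^{41}\big)\ge1/2 .
\]

On the other hand, $c_\mu=\sigma\lambda$ with $\lambda$ bounded. By Girsanov's
theorem, the joint law of $(X,B)$ is the same for all solutions of \eqref{bad}. If
one solution were a function of $B$, then every solution would be that same function
of its Brownian motion. This would force $X=X'$. Hence \eqref{bad} has no strong
solution.

Finally, we return to the original system. Let $\Gamma$ be the closure of the graph
of $\hat\mu$. Outside a countable set of times, its sections are the singletons
$\{\hat\mu(t,x)\}$. A strong solution of $\Gamma$ from $x_0$ would solve \eqref{bad}
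up to its exit time from $\cO$, which is positive. Away from $t=0$ the coefficients
of \eqref{bad} are locally Lipschitz in $x$. So this solution would extend to a
strong solution of \eqref{bad}, which is impossible. Lemma \ref{red} completes the
proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (a) follows from Theorem \ref{t1} under (G1) and from Theorem \ref{t2}(a).

In (b), necessity is Theorem \ref{t2}(b). For sufficiency we show that (L) implies
(G2). If $\dim\mathfrak I(x)$ is constant, choose $Z_k\in\mathfrak I$ which form a
local frame. Then (ii) holds. So does (iii), because the $c_\mu$ are uniformly bounded
by (H1) and (H4).

In the analytic case, the ring of analytic germs at a point is Noetherian. So finitely
many $Z_k\in\mathfrak I$ generate the module spanned by the germs of $\mathfrak I$.
Consider the brackets in (ii), together with a basis of the span of the $c_\mu$. These
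are finitely many elements of $\mathfrak I$. They are therefore combinations of the
$Z_k$ with bounded analytic coefficients on one neighborhood. The coordinates of
$c_\mu$ in the chosen basis are bounded, again by (H1) and (H4). This gives (ii) and
(iii).

In both cases (L) gives $Z_k=\sigma\sigma^+Z_k$, and $\sigma^+$ is smooth because the
rank is constant. This is (i).

In (c), $D$ is constant, so every regime is regular. The algebra $\mathfrak I$ consists
of the constant fields with values in the range of $[C_i,F_iC_i,\dots,F_i^{d-1}C_i]$.
Thus (b) applies. \qed

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let the fields $\sigma_0,\dots,\sigma_d,Z_1,\dots,Z_m$ and the functions
$\gamma^l_{jk}$ belong to $C_c^\infty(\R^d)$. Assume (G2)(i)--(ii) on an open set
$\cO$. Let $L$, $P_t$ and $\ns$ be as in Lemma \ref{pu}, and put
$Z\psi=(Z_k\psi)_k$.

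On compact subsets of $\cO$ we have $|Z\psi|\le C|\ns\psi|$. The identity
$[\sigma_j^2,Z_k]=2\sigma_j[\sigma_j,Z_k]-[\sigma_j,[\sigma_j,Z_k]]$ gives there
\begin{equation}\label{comm}
[L,Z_k]\psi=\sum_{j\ge1,\,l}\gamma^l_{jk}\,\sigma_jZ_l\psi+O(|Z\psi|)
=\sum_{j\ge1,\,l}Z_l\big(\gamma^l_{jk}\,\sigma_j\psi\big)+O(|\ns\psi|).
\end{equation}

\begin{lemmaA}
Let $\mathsf K\subset\cO$ be compact, let $h\in C_b^\infty([0,1]\times\R^d)$, and put
$u(t)=\int_0^tP_{t-s}h(s)\,\dd s$. For $t\le1$,
\[
\sup_{\mathsf K}|Zu(t)|\le C\sqrt t\,\|h\|_\infty,\qquad
\sup_{\R^d}\int_0^tP_{t-s}\big(\one_{\mathsf K}|\ns Zu(s)|^2\big)\dd s
\le Ct\,\|h\|_\infty^2,
\]
where $C$ does not depend on $h$ or $t$.
\end{lemmaA}

\begin{proof}
Put $\Box=\partial_t-L$. We repeatedly use
\begin{equation}\label{duh}
F(t)=P_tF(0)+\int_0^tP_{t-s}\Box F(s)\,\dd s,\qquad
\Box|F|^2=2F\cdot\Box F-|\ns F|^2 .
\end{equation}

\textbf{Step 1.} We prove a gradient bound. Let $\mathsf A_j$ be matrix functions in
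$C_c^\infty$. Consider the system
\begin{equation}\label{sys}
\Box\phi=\sum_{j\ge1}\mathsf A_j\sigma_j\phi,\qquad
\phi(0)\in C_b^\infty,\quad|\phi(0)|\le1 .
\end{equation}
It has the solution $\phi(t,x)=\E_x[\mathsf U_t\,\phi(0,X_t)]$, where $X$ is the
$L$-diffusion, $\mathsf U_0=I$ and
$\dd\mathsf U=\sum_j\mathsf U\mathsf A_j(X)\,\dd B^j$. This solution is smooth with
bounded derivatives. Since $\Box|\phi|^2\le C|\phi|^2-\frac12|\ns\phi|^2$, formula
\eqref{duh} and Gronwall's lemma give
\begin{equation}\label{en}
|\phi(t)|^2+\int_0^tP_{t-s}|\ns\phi(s)|^2\dd s\le C .
\end{equation}

By \eqref{comm}, $|\Box Z\phi|\le C(|\ns Z\phi|+|\ns\phi|)$ locally in $\cO$. For
$\eta\in C_c^\infty(\cO)$, Young's inequality then yields
\begin{equation}\label{bern}
\Box\big(\eta^2|Z\phi|^2\big)\le C|\ns\phi|^2-\tfrac12\eta^2|\ns Z\phi|^2 .
\end{equation}
Apply \eqref{duh} to $t\eta^2|Z\phi|^2$, and use \eqref{en} and \eqref{bern}. This
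gives
\begin{equation}\label{grad}
|\eta Z\phi(t)|\le Ct^{-1/2}.
\end{equation}
If $\phi(0)$ vanishes near the support of $\eta$, apply \eqref{duh} to
$\eta^2|Z\phi|^2$ instead. This gives
\begin{equation}\label{off}
\int_0^tP_{t-s}\big(\eta^2|\ns Z\phi(s)|^2\big)\dd s\le C .
\end{equation}
The first assertion of the lemma follows from \eqref{grad} with $\mathsf A_j=0$.

\textbf{Step 2.} We prove that, for smooth $F$ supported in a fixed compact set
$\mathsf K'\subset\cO$,
\begin{equation}\label{ibp}
\|P_tZ_pF\|_\infty\le Ct^{-1/2}\|F\|_\infty .
\end{equation}
Assume $\|F\|_\infty\le1$. Let $\phi$ solve the following instance of \eqref{sys}:
\[
\Box\phi_l=\sum_{j\ge1,\,k}\gamma^l_{jk}\,\sigma_j\phi_k,\qquad
\phi_l(0)=\delta_{lp}F .
\]
Put $\psi=\sum_lZ_l\phi_l$. By \eqref{comm}, the second order terms cancel in
\[
\Box\psi=\sum_lZ_l\Box\phi_l-\sum_k[L,Z_k]\phi_k .
\]
Thus $\Box\psi=O(|\ns\phi|)$ locally in $\cO$.

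Take $\zeta\in C_c^\infty(\cO)$ equal to $1$ near $\mathsf K'$. Take
$\eta\in C_c^\infty(\cO)$ which vanishes near $\mathsf K'$ and equals $1$ on the
support of $\nabla\zeta$. Then $\zeta\psi(0)=Z_pF$, and
\[
|\Box(\zeta\psi)|\le C\big(|\ns\phi|+|\eta\,\ns Z\phi|\big).
\]
By \eqref{duh}, \eqref{en}, \eqref{off} and the Cauchy--Schwarz inequality,
$|\zeta\psi(t)-P_tZ_pF|\le C\sqrt t$. Now \eqref{grad} proves \eqref{ibp}.

\textbf{Step 3.} We prove the second assertion. Assume $\|h\|_\infty\le1$. Put
$w=Zu$, and take $\eta\in C_c^\infty(\cO)$ equal to $1$ on $\mathsf K$. On the
support of $\eta$ we have $|w(s)|\le C\sqrt s$ and, by \eqref{comm},
$\Box w=Zh+O(|\ns w|+|w|)$. Write
\[
\eta^2w_kZ_kh=Z_k(\eta^2w_kh)-hZ_k(\eta^2w_k).
\]
The last term is $O(\eta^2|\ns w|+1)$. Young's inequality gives
\[
\Box\big(\eta^2|w|^2\big)\le2\sum_kZ_k(\eta^2w_kh)-\tfrac14\eta^2|\ns w|^2+C .
\]
Since $w(0)=0$, formulas \eqref{duh} and \eqref{ibp} yield
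\[
\tfrac14\int_0^tP_{t-s}\big(\eta^2|\ns w(s)|^2\big)\dd s
\le Ct+C\int_0^t(t-s)^{-1/2}s^{1/2}\dd s\le Ct .\qedhere
\]
\end{proof}

\end{document}
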